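# Computing with Observation Costs and Look-Ahead: A Memoryless Source with a Noncomputable Optimal Rate

Claude

*Autonomous unpublished manuscript*

*Abstract*—A decoder must evaluate, sample by sample, a function of a remote source and of its own side information. It receives a message from an encoder and can also pay to measure the source. When the measurements are chosen from the message alone, the trade-off between rate, distortion and cost has a known single-letter form. Here the decoder may read its whole side information sequence before choosing. We exhibit one instance of this problem, with finite but very large alphabets, whose optimal rate at zero distortion is a noncomputable number for every rational cost in an interval. The source and the side information are memoryless, uniform and independent, and the measurements are noiseless parities. No computable sequence of converse bounds approaches this rate. The main step is an exact coding theorem that turns any local optimization problem over finite permutations into a rate-cost function. Noncomputability then follows from a theorem of Bowen, Chapman, Lubotzky and Vidick. With causal access to the side information, the same instance has a computable and strictly larger rate.

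## I. Introduction

A node that computes on remote data can learn about the data in two ways. It can be told, at a price in bits, or it can measure, at a price in energy or access time. Designing a sensor network or a storage system requires knowing how one resource trades against the other.

Without measurements, the least rate at which a decoder holding $Y^n$ can compute $f(X_i,Y_i)$ for all $i$ was found by Yamamoto [2], and for lossless computation by Orlitsky and Roche [3]. Permuter and Weissman [4] introduced measurements controlled by costly actions. Ahmadi and Simeone [1] combined the two models and obtained a single-letter rate-distortion-cost function, also when the measurements may be absent. In [1] and [4] the actions depend only on the message. Whether past observations help in choosing them was asked in [4] and answered in the negative in [5]; see [6], [7] for extensions and [8] for a numerical algorithm. This paper considers two further aspects.

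1) *Look-ahead*: A decoder that works on a batch typically knows all of its own data, or all of its queries, before it starts to measure. We therefore let each action depend on the whole of $Y^n$. One sample can then be measured in order to answer a query about another. A related effect occurs for decision trees with help bits [9].

2) *Computability*: A single-letter formula allows the optimal rate to be evaluated to any accuracy. We ask whether this remains possible by any method. Negative results are known for channels with memory [10] and for network coding [11], [12]. Recently, Wydaeghe [13] used $\mathrm{MIP}^*=\mathrm{RE}$ [14] to build a Gaussian relay network with noncomputable capacity; that paper also reviews results for discrete relay and interference channels. These problems have memory or more than two terminals. Ours has one encoder, one decoder, a noiseless link and no memory.

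After defining the model in Sec. II, we show in Sec. III that look-ahead makes the zero-distortion rate of one fixed finite instance noncomputable. The core is a converse for arbitrary codes, which shows that a nearly optimal decoder must copy its queries along permutations of the time axis. These permutations can be subjected to the subgroup tests of [15], [16]. Sec. IV compares the result with the causal case. The longer proofs are in the appendices.

*Notation*: $[1,n]=\{1,\dots,n\}$, $\mathbb F_q$ is the field with $q$ elements, $e\cdot x$ is the standard bilinear product, and $\langle\cdot\rangle$ denotes linear span. Permutations act on the right. A real number is *computable* if an algorithm approximates it to any requested accuracy.

## II. System Model

### A. Computing with Observation Costs and Look-Ahead

An *instance* consists of finite alphabets, a probability mass function (pmf) $p(x,y)$, a memoryless measurement channel $p(z|x,y,a)$, a function $T=f(X,Y)$, a distortion measure $d$ and a cost $\Lambda:\mathcal A\to[0,\infty)$. The pairs $(X_i,Y_i)$ are i.i.d.

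*Definition 1:* An $(n,R,D,\Gamma)$ code specifies

$$M=\mathrm g(X^n)\in[1,2^{nR}],\qquad A^n=\ell(M,Y^n),\qquad \hat T^n=\mathrm h(M,Y^n,Z^n),$$

with $\frac1n\sum_i \mathrm E[\Lambda(A_i)]\le\Gamma$ and $\frac1n\sum_i\mathrm E[d(T_i,\hat T_i)]\le D$.

*Definition 2:* $R(D,\Gamma)$ is the infimum of the rates $R$ for which $(n,R,D+\epsilon,\Gamma+\epsilon)$ codes exist for every $\epsilon>0$ and all large $n$.

*Remark 1:* If $\ell$ ignores $Y^n$, this is the single-decoder model of [1] with measurement $(Y,Z)$. Definition 1 thus amounts to measuring in two rounds, the first of which is free. With constant $Z$ it is the model of [2].

### B. Local Optimization over Permutations

*Definition 3:* Let $K$ be the ball of some radius at least one in a finitely generated free group. A *local objective* is a rational-valued function $\varphi$ on the subsets of $K$. Its optimum is

$$\gamma(\varphi)=\inf\ \frac1{|\Omega|}\sum_{i\in\Omega}\varphi(\{w\in K: iw=i\}),\tag{1}$$

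where the infimum is over all nonempty finite sets $\Omega$ and all assignments of permutations of $\Omega$ to the generators. We call such an assignment a *permutation model*.

## III. Computing with Observation Costs and Look-Ahead

The main result is the following.

*Proposition 1:* There is an instance with Hamming distortion and rational costs, and an interval of positive length, such that:

1. $X$ is a vector of independent fair bits, and $Y$ is uniform and independent of $X$.
2. $T$ is a list of parities of $X$ selected by $Y$, and $Z$ is a list of parities of $X$ selected by $A$.
3. For every rational $\Gamma$ in the interval, $R(0,\Gamma)$ is not computable. Computing it is Turing equivalent to the halting problem.

It rests on an exact coding theorem and on a fact about permutations.

*Proposition 2:* For every local objective $\varphi$ there are an integer $Q$, a power $q$ of two and a rational $\Gamma_0$ with the following property. For every sufficiently large integer $\lambda$, some instance with Hamming distortion, rational costs and properties 1 and 2 has

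$$R(0,\Gamma)=\left(9Q+1-\frac{\Gamma-\Gamma_0-\gamma(\varphi)}{\lambda}\right)\log_2q\tag{2}$$

for $0\le\Gamma-\Gamma_0-\gamma(\varphi)\le\lambda$. This rate is approached by zero-error linear codes whose actions ignore the message.

*Proposition 3:* There is a local objective $\varphi$ such that computing $\gamma(\varphi)$ is Turing equivalent to the halting problem.

Proposition 1 follows by applying Proposition 2 to the objective of Proposition 3. The instance and the codes for Proposition 2 are given next, and the converse is in Appendix B. Proposition 3 is proved in Appendix C, which is the only place where [15], [16] are used.

*Remark 2:* By (1) and (2), a search over permutation models approaches $R(0,\Gamma)$ from above. Hence, in Proposition 1, no computable sequence of lower bounds converges to $R(0,\Gamma)$. Now consider the minimum of a computable continuous function over the pmfs on fixed finite alphabets, subject to finitely many non-strict computable constraints. A grid search with relaxed constraints approaches such a minimum from below. So no formula of this type gives the rate, whatever finite number of letters and of finite-alphabet auxiliary variables it uses, and even if it is designed for this one instance.

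*Remark 3:* Proposition 1 carries over to the robust two-decoder model of [1] with look-ahead, by making the distortion constraint of the decoder without measurements vacuous. By the last sentence of Proposition 2, it also holds if the decoder must be exactly correct, or must act before the message arrives.

### A. The Instance

Queries and measurements are drawn from three families of vectors. Call an ordered triple of symbols from one family *free* if its three vectors are linearly independent. The next lemma is proved in Appendix A.

*Lemma 1:* For arbitrarily large $r$ there are a power $q$ of two, disjoint alphabets $\mathcal S_0,\mathcal S_1,\mathcal S_2$ of size $r$, and a vector $e_s\in\mathbb F_q^9$ for each symbol $s$, such that:

(a) Any two distinct symbols of an alphabet extend to a free triple. Three free triples, one from each alphabet, form a basis.

(b) If a map $\mathcal S_\tau\to\mathcal S_\kappa$ takes free triples to free triples, then $\tau=\kappa$ and the map is the identity.

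(c) Each alphabet has a pmf on its free triples, positive on all of them, under which the first two entries are a uniform pair of distinct symbols and the third entry is uniform. It also has a pmf with uniform marginals on the 9-tuples that form a basis.

(d) For every proper subspace $W$, each alphabet has a free triple whose vectors all lie outside $W$.

(e) If $\dim W\le6$, each alphabet has a symbol $s$ such that $e_s\notin W+\langle e_{s'},e_{s''}\rangle$ for all $s',s''$ taken one from each of the other two alphabets.

Fix such a system with $r\ge\max(20,|K|)$. Number the pairs $(u,v)\in K^2$ that satisfy $uv\in K$, and make $2^j$ copies of the $j$th pair. Call these copies *relations*, and let $Q$ be their number. A relation $\rho=(u,v)$ has *offsets* $w_0=1$, $w_1=u$ and $w_2=uv$. Below, $\tau$ and $\kappa$ range over $\{0,1,2\}$.

- *Source:* $X$ consists of a scalar $X^*\in\mathbb F_q$ and vectors $X_{\rho,\tau}\in\mathbb F_q^9$, all independent and uniform.
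- *Side information:* $Y=(Y^{(0)},Y^{(1)},Y^{(2)})$ is uniform on $\mathcal S_0\times\mathcal S_1\times\mathcal S_2$ and independent of $X$.
- *Function:* $T$ consists of $X^*$ and all the values $e_s\cdot X_{\rho,\tau}$ with $s=Y^{(\tau)}$.
- *Action:* $A$ consists of a bit $A^*$ and symbols $A^{(\kappa)}_w\in\mathcal S_\kappa$ for all $\kappa$ and all $w\in K$.
- *Measurement:* $Z$ consists of $A^*X^*$ and, for all $\rho$ and all $\kappa\ne\tau$, the value

$$e_s\cdot X_{\rho,\tau}\quad\text{with}\quad s=A^{(\kappa)}_{w_\tau^{-1}w_\kappa}.\tag{3}$$

Each vector is thus queried along a direction from its own family, and measured along one direction from each of the other two. Since $q$ is a power of two, properties 1 and 2 hold.

The cost is $\Lambda(A)=\lambda A^*+\Lambda_0(A)$, where $\Lambda_0$ depends only on the symbols $(A^{(1)}_w)_{w\in K}$. We choose it so that, for all time indices $(j_w)_{w\in K}$,

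$$\mathrm E\Big[\Lambda_0\big((Y^{(1)}_{j_w})_{w\in K}\big)\Big]=\Gamma_0+\varphi(\{w:j_w=j_1\}).\tag{4}$$

To do so, let $\Lambda_0$ depend only on the partition of $K$ defined by equality of the symbols. If equality of the indices defines the partition $\Pi$, then the symbols define either $\Pi$ or a coarser partition, with a law that depends only on $\Pi$. They define $\Pi$ itself with positive probability, because $r\ge|K|$. Hence (4) with $\Gamma_0=0$ is a nonsingular triangular rational system. Solve it, and add a rational constant $\Gamma_0$ that makes $\Lambda_0$ nonnegative.

### B. Achievability

Take a permutation model on $[1,n]$. For each time $i$ and relation $\rho=(u,v)$, the encoder sends

$$X_{i,\rho,0}+X_{iu,\rho,1}+X_{iuv,\rho,2}.\tag{5}$$

This takes $9Q$ field symbols per sample. The decoder sets $A^{(\kappa)}_{i,w}=Y^{(\kappa)}_{iw}$. By (3), each term of (5) is then measured along the query directions of the other two terms. To answer a query, the decoder multiplies (5) by the query vector and subtracts two measurements.

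A fraction $t$ of the scalars $X_i^*$ is measured, and the others are sent. The rate is $(9Q+1-t)\log_2q$. By (4), the cost is $\lambda t+\Gamma_0$ plus the average in (1). Repeating a nearly optimal model over consecutive blocks, and sending any leftover samples uncoded, achieves (2).

*Example 1:* Take one generator $z$ and a prime $k$. Let $\varphi$ be $0$ if $z^k$ fixes the point and $z$ does not, and $1$ otherwise. The best codes of the form (5) arrange the samples in cycles of length $k$. A cost on single actions can therefore select how different samples are coded together.

## IV. Causal Side Information

Suppose now that $A_i=\ell_i(M,Y^i,Z^{i-1})$, with the estimate still formed at the end of the block. Denote the resulting function by $R_c(D,\Gamma)$. The next statement is not new in substance: it combines [1] and [5] with Shannon strategies. We include it to isolate the effect of look-ahead.

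*Proposition 4:* If $X$ and $Y$ are independent, then

$$R_c(D,\Gamma)=\min\ [\,I(X;B)+I(X;U|B,Y,Z)\,].\tag{6}$$

Here $B$ ranges over the maps $\mathcal Y\to\mathcal A$, and $A=B(Y)$. The minimum is over $p(b,u|x)$ and $\hat t(u,y,z)$ that meet the distortion and cost constraints, and $U$ has a bounded alphabet.

*Proof:* Put $\tilde Z=(Y,Z)$. Achievability and the cardinality bound follow from [1, Proposition 1] with action $B$, measurement $\tilde Z$ and cost $\mathrm E[\Lambda(b(Y))]$.

For the converse, let $U_i=(M,\tilde Z^{i-1},X_{i+1}^n)$. This determines the map $B_i$ from $Y_i$ to $A_i$, and $U_i-(X_i,B_i)-\tilde Z_i$ is a Markov chain. Expanding the first term below backwards in time and the second forwards gives

$$nR\ge I(X^n;M,\tilde Z^n)-I(X^n;\tilde Z^n|M)\ge\sum_i\big[I(X_i;U_i,\tilde Z_i)-I(X_i;\tilde Z_i|B_i)\big].$$

Each summand equals $I(X_i;B_i)+I(X_i;U_i|B_i,\tilde Z_i)$. Given $(U_i,\tilde Z_i)$, the later observations are independent of $X_i$, so some function of $(U_i,\tilde Z_i)$ estimates $T_i$ at least as well as $\hat T_i$. Time sharing completes the proof. ∎

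*Remark 4:* For rational data, (6) minimizes a computable function over a compact set defined by rational linear constraints, once the finitely many choices of $\hat t$ are listed. It is therefore computable. For the instance and the costs of Proposition 1, it follows that $R(0,\Gamma)<R_c(0,\Gamma)$. Applying Proposition 4 to blocks of $k$ samples shows in the same way that revealing $Y^n$ in blocks of any fixed length is strictly suboptimal.

## V. Concluding Remarks

The single-letter theory of computing with observation costs depends on when the decoder has to commit to its measurements. If it may read its side information first, the problem contains every local optimization problem over finite permutations, and one instance has a noncomputable rate. Our construction uses zero distortion and very large alphabets. It does not decide what happens for small alphabets, or when the only choice is whether to measure a sample, as in the binary example of [1].

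## Appendix A: Proof of Lemma 1

For $L\ge10$, let $\mathcal H_\tau$ be the complete graph on four vertices with its six edges replaced by paths of lengths

$$L,\quad L+1,\quad L+2,\quad L+3,\quad L+4+\tau,\quad L+9-\tau.$$

The three graphs are pairwise non-isomorphic and have no nontrivial automorphisms. Each has $6L+17$ vertices, $6L+19$ edges, degrees two and three, and girth greater than nine. Let $\mathcal S_\tau$ consist of the vertices and edges of $\mathcal H_\tau$. Choose the vertex vectors independently and uniformly, and put $e_{xy}=e_x+e_y$ for each edge $xy$.

Symbols that are linearly independent as formal sums of vertices receive independent uniform vectors. So, with probability tending to one as $q\to\infty$, every formally independent set of at most nine symbols has independent vectors. Assume this event. Three distinct symbols of an alphabet are then free unless they form a *line* $\{x,y,xy\}$, and (a) follows. Moreover, any nine vertices form a basis, as do any nine edges. A proper subspace thus contains at most eight vertex vectors, which gives (d).

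A map as in (b) is injective by (a), and hence bijective. All three alphabets have equally many lines, so it maps lines onto lines. An edge lies on one line and a vertex on at least two. The map is therefore a graph isomorphism, which proves (b).

For the first part of (c), we must couple a uniform pair of distinct symbols with a uniform symbol so that the triple is free. Each pair is compatible with more than nine tenths of the symbols, and each symbol with more than nine tenths of the pairs. Reserve a small positive mass for every compatible combination. The remaining marginals still satisfy Hall's condition, so the coupling exists. For the second part, draw nine distinct vertices in uniformly random order with probability $(6L+17)/r$, and nine distinct edges otherwise.

For (e) it suffices to consider the subspaces of dimension six, of which there are at most $4q^{18}$. Fix one, and condition on the vectors of the other two alphabets. Each vertex fails the requirement independently, with probability at most $r^2/q$. There are more than 18 vertices, so the union bound tends to zero as $q\to\infty$. ∎

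## Appendix B: Converse for Proposition 2

Entropies in this appendix are in base $q$, and $\mathbf Y=Y^n$.

### A. Reduction to a Statement about Subspaces

A *cell* is a triple $c=(i,\rho,\tau)$, and $\tau$ is its *type*. There are $N=3Qn$ cells. Let the vectors $X_c$ have an arbitrary joint pmf, and let the actions be an arbitrary function of $\mathbf Y$.

Put $V=\bigoplus_cV_c$ with $V_c=\mathbb F_q^9$. For a subspace $U\subseteq V$, let $H(U)$ be the joint entropy of the values $\sum_c u_c\cdot X_c$, $u\in U$. Define

$$\nu(U)=\dim U-H(U),\qquad \delta(U)=\nu(V)-\nu(U).$$

For $U\subseteq U'$ we have $0\le\nu(U')-\nu(U)\le\dim U'-\dim U$. Submodularity of entropy gives

$$\nu(U+W)+\nu(U\cap W)\ge\nu(U)+\nu(W),\qquad\text{and so}\qquad\nu(U\cap W)\ge\nu(U)-\delta(W).\tag{7}$$

Given $\mathbf y$, a cell $c$ of type $\tau$ has one symbol $s_c^\kappa(\mathbf y)$ in each alphabet $\mathcal S_\kappa$. This is its query if $\kappa=\tau$, and the symbol in (3) otherwise. Let $C_c(\mathbf y)\subseteq V_c$ be the span of the three corresponding vectors, and $G_c(\mathbf y)$ the span of the two measured ones. Let $C(\mathbf y)$ and $G(\mathbf y)$ be the direct sums of these spaces over the cells. The entropy of the answers given the measurements is

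$$\varepsilon(\mathbf y)=H(C(\mathbf y))-H(G(\mathbf y))=N-\nu(C(\mathbf y))+\nu(G(\mathbf y)).\tag{8}$$

Put $\bar\varepsilon=\mathrm E[\varepsilon(\mathbf Y)]$, $\bar\nu=\mathrm E[\nu(G(\mathbf Y))]$ and

$$\Delta=\nu(V)-3N-\bar\nu+4\bar\varepsilon.$$

*Lemma 2:* We have $\Delta\ge0$ and

$$\sum_i\mathrm E[\Lambda_0(A_i)]\ge n(\Gamma_0+\gamma(\varphi))-\lambda_0\Delta,\tag{9}$$

where $\lambda_0$ does not depend on $n$, on $\lambda$, on the pmf of the vectors or on the action function.

We first deduce the converse. Take an $(n,R,\epsilon,\Gamma+\epsilon)$ code and put $t=\frac1n\sum_i\mathrm E[A_i^*]$. Fano's inequality gives $H(T^n|M,\mathbf Y,Z^n)\le n\epsilon'$, where $\epsilon'\to0$ as $\epsilon\to0$. Write $\mathbf X^*$ for the sequence of scalars. Apply Lemma 2 conditionally on each value of $(M,\mathbf X^*)$, and let $\mathrm E$ also average over this value. Then $\mathrm E[\bar\varepsilon]\le n\epsilon'$. Since $\dim G=2N$,

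$$\begin{aligned}H(\mathbf X^*|M)&\le H(Z^n|M,\mathbf Y)-H(Z^n|M,\mathbf Y,\mathbf X^*)+n\epsilon'\\&\le(2N+nt)-(2N-\mathrm E[\bar\nu])+n\epsilon'.\end{aligned}$$

The vectors are uniform and independent of $\mathbf X^*$, so

$$\frac{nR}{\log_2q}\ge I(X^n;M)=I(\mathbf X^*;M)+\mathrm E[\nu(V)]\ge n(9Q+1-t)+\mathrm E[\Delta]-5n\epsilon'.$$

If $\lambda\ge\lambda_0$, the cost constraint and (9) give

$$nt-\mathrm E[\Delta]\le n(\Gamma+\epsilon-\Gamma_0-\gamma(\varphi))/\lambda.$$

Combining the last two inequalities and letting $\epsilon\to0$ proves the converse.

The rest of this appendix proves Lemma 2. The constants in $O(\cdot)$ are uniform in the same sense as $\lambda_0$.

### B. The Code Involves Every Direction of Almost Every Cell

Draw three coupled copies $\mathbf Y_1,\mathbf Y_2,\mathbf Y_3$ of $\mathbf Y$, using the pmf on free triples of Lemma 1(c) independently in each of the $3n$ coordinates. Write $C_j=C(\mathbf Y_j)$ and $G_j=G(\mathbf Y_j)$. We add these spaces one at a time, in the manner of rate bounds for locally repairable codes [17].

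By Lemma 1(a), the span of any triple from one alphabet lies in the span of a free triple. At each cell, the spans of the three families therefore form a direct sum. The three queries are free, so $C_j\cap\sum_{k<j}C_k\subseteq G_j$.

Fix a subspace $W=\bigoplus_cW_c$ and put $W'=\sum_j(C_j\cap W)$. By (7) and (8),

$$\begin{aligned}\nu(W')&\ge\nu(C_1\cap W)+\sum_{j=2,3}\big[\nu(C_j\cap W)-\nu(G_j)\big]\\&\ge3N+\nu(G_1)-\sum_j\varepsilon(\mathbf Y_j)-3\delta(W).\end{aligned}$$

Hence

$$\bar\varepsilon+\mathrm E[\delta(W')]\le\Delta+3\delta(W).\tag{10}$$

Taking $W=V$ shows that $0\le\bar\varepsilon\le\Delta$ and $\mathrm E[\delta(C_1+C_2+C_3)]\le\Delta$.

Now let $C$ and $G$ come from a fourth, independent copy $\mathbf Y$. The number of cells with $C_c\cap W'_c\subseteq G_c$ is

$$N-\dim(C\cap W')+\dim(G\cap W')\le N-\nu(C\cap W')+\nu(G\cap W')\le\varepsilon(\mathbf Y)+\delta(W').\tag{11}$$

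Let $p_0>0$ be the least probability of a free triple, and suppose that $W_c\ne V_c$. By Lemma 1(d), the first three queries at $c$ all lie outside $W_c$ with probability at least $p_0$. In that case $\dim W'_c\le6$. With conditional probability at least $1/r$, the fourth query is then the symbol of Lemma 1(e), and $c$ is counted in (11). Together with (10), this gives

$$|\{c:W_c\ne V_c\}|\le(r/p_0)\,(\Delta+3\delta(W)).\tag{12}$$

Apply (12) to each realization of $C_1+C_2+C_3$. The expected number of cells at which the nine vectors fail to form a basis is $O(\Delta)$.

### C. The Actions Copy the Side Information

Consider one component $a(\mathbf Y)=A^{(\kappa)}_{i,w}$. Let $\eta$ be the probability that the triple $(a(\mathbf Y_1),a(\mathbf Y_2),a(\mathbf Y_3))$ is not free. Every component is used by some cell, as the relations $(u,1)$ show, and each cell uses two components. So the sum of $\eta$ over all components is $O(\Delta)$.

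We claim that $\Pr[a(\mathbf Y)\ne Y_j^{(\kappa)}]=O(\eta)$ for some $j$. We may assume that $\eta$ is below a small constant. The function $a$ is an almost proper coloring of a power of the complete graph, and we follow the spectral treatment of such colorings in [18]. We use the following form of the Friedgut–Kalai–Naor theorem [19]. Here $\psi^{=k}$ is the part of $\psi$ on Fourier level $k$, and norms are in $L^2$ of the uniform measure.

*Fact 1* ([20, Lemma 5]): Let $r\ge20$ and let $\psi:\mathbb Z_r^m\to\{0,1\}$ satisfy $\|\psi^{=1}\|^2\le1/r$ and $\|\psi^{>1}\|^2\le\epsilon<1/(10^8r)$. Then $\psi$ is within squared distance $5\epsilon$ of a function of one coordinate.

Let $\psi_s$ be the indicator of $a=s$, let $p_s$ be its mean, and put $\xi=1/(r-1)$. The transition from $\mathbf Y_1$ to $\mathbf Y_2$ multiplies level $k$ by $(-\xi)^k$. Since $\sum_s\|\psi_s\|^2=1$,

$$\begin{aligned}\eta\ge\Pr[a(\mathbf Y_1)=a(\mathbf Y_2)]&=\sum_{s,k}(-\xi)^k\|\psi_s^{=k}\|^2\\&\ge(1+\xi)\sum_s(p_s-1/r)^2+(\xi-\xi^3)\sum_s\|\psi_s^{>1}\|^2.\end{aligned}$$

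For small $\eta$ we get $\|\psi_s^{=1}\|^2\le p_s(1-p_s)\le1/r$, so Fact 1 applies. After rounding, $\psi_s$ agrees with a Boolean function of one coordinate except with probability $O(\eta)$. That function has mean close to $1/r$, so it indicates a single value of the coordinate.

Two such indicators overlap with probability at least $1/r^2$, unless they use different values of the same coordinate. The $\psi_s$ do not overlap at all. Hence $a=\theta(Y_j^{(\tau)})$, for some $j$, $\tau$ and some bijection $\theta$, except with probability $O(\eta)$. The image under $\theta$ of a random free triple then fails to be free with probability $O(\eta)<p_0$, and therefore never. Lemma 1(b) proves the claim.

We obtain maps $\pi_w^\kappa:[1,n]\to[1,n]$ such that

$$A^{(\kappa)}_{i,w}=Y^{(\kappa)}_{\pi_w^\kappa(i)}\tag{13}$$

with $O(\Delta)$ exceptions in expectation. Changing one component changes $H(C)$, $H(G)$ and the total of $\Lambda_0$ by a bounded amount. We may therefore assume that (13) holds exactly, keeping the old value of $\Delta$, with

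$$\bar\varepsilon=O(\Delta),\qquad\nu(V)\le3N+\bar\nu+O(\Delta).$$

The nine vectors at every cell now form a basis, so $V=C_1\oplus C_2\oplus C_3$. By (7) and (8), $\nu(V)\ge3(N+\bar\nu-\bar\varepsilon)$. Consequently

$$\bar\nu=O(\Delta),\qquad\nu(V)\le3N+O(\Delta).\tag{14}$$

### D. The Three Types Are Balanced

By (13), each cell has an *address* $(\pi^0(c),\pi^1(c),\pi^2(c))\in[1,n]^3$ such that $s_c^\kappa(\mathbf y)=y^{(\kappa)}_{\pi^\kappa(c)}$. For a cell of type $\tau$, the entry $\pi^\tau(c)$ is its own time index.

For a set $P$ of cells, let $\bar P$ be its complement and $N_\kappa(P)$ its number of cells of type $\kappa$. Put

$$V_P=\bigoplus_{c\in P}V_c,\qquad L_P^\kappa(\mathbf y)=\bigoplus_{c\in P}\langle e_{s_c^\kappa(\mathbf y)}\rangle.$$

Coupling nine copies of $\mathbf Y$ as in Lemma 1(c) writes $V_P$ as a direct sum of nine copies of $L^\kappa_P$. Hence

$$\nu(V_P)\ge9\,\mathrm E[\nu(L_P^\kappa(\mathbf Y))].\tag{15}$$

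First let $P=\{c:\pi^\kappa(c)\in J\}$ for some $J\subseteq[1,n]$. We show that

$$\mathrm E[\nu(L_P^\kappa(\mathbf Y))]\ge N_\kappa(P)-O(\Delta).\tag{16}$$

Let $\mathbf Y'$ agree with $\mathbf Y_1$ in component $\kappa$ at the times in $J$, and with $\mathbf Y_2$ elsewhere. It has the law of $\mathbf Y$, and $C'=C(\mathbf Y')$ satisfies $C_1\cap C'=L_P^\kappa(\mathbf Y_1)$. Since conditioning reduces entropy, every subspace $U$ satisfies

$$\nu(U+C_j)\ge\nu(U)+\dim(U+C_j)-\dim(U+G_j)-\varepsilon(\mathbf Y_j).$$

Start from $U=C_1+C'$, add $C_2$, and then add $C_3$. The two differences of dimensions are $N_\kappa(P)$ and $N$. By (14),

$$\mathrm E[\nu(C_1+C')]\le2N-N_\kappa(P)+O(\Delta).$$

Both $\nu(C_1)$ and $\nu(C')$ have mean at least $N-\bar\varepsilon$, so (7) gives (16).

Let $\chi(P)=\nu(V)-\nu(V_P)-\nu(V_{\bar P})$. This is the mutual information between the vectors in $P$ and those in $\bar P$. Applying (15) and (16) to $J$ and to its complement, and using (14), gives $\chi(P)=O(\Delta)$. The function $\chi$ is nonnegative and submodular, so $\chi(P\cap P')\le\chi(P)+\chi(P')$. Therefore $\chi(P)=O(\Delta)$ whenever $P$ is the set of cells with address in a box $J_0\times J_1\times J_2$.

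For such a set $P$ and any $\kappa$, data processing gives

$$\nu(L^\kappa_{P\cup\bar P})\le\nu(L^\kappa_P)+\nu(L^\kappa_{\bar P})+\chi(P).$$

Also $\nu(L^\kappa_{\bar P})\le N_\kappa(\bar P)+\nu(G)$, because all but $N_\kappa(\bar P)$ of the summands of $L^\kappa_{\bar P}$ lie in $G$. By (16) with $J=[1,n]$, the mean of $\nu(L^\kappa_{P\cup\bar P})$ is at least $Qn-O(\Delta)$. So (16) holds for $P$, and by symmetry for $\bar P$. Now (14) and (15) give

$$9N_\kappa(P)+9N_\tau(\bar P)\le\nu(V)+O(\Delta)\le9Qn+O(\Delta)$$

for all $\kappa$ and $\tau$. Thus, for every box,

$$|N_\kappa(P)-N_\tau(P)|=O(\Delta).\tag{17}$$

### E. Recovering a Permutation Model

Let $m_\tau(i,j,k)$ count the cells of type $\tau$ with address $(i,j,k)$, and put $\mu=m_0-m_\tau$. Splitting $[1,n]^3$ into eight boxes, (17) gives

$$\sum_{i,j,k}\mu(i,j,k)\,\sigma_i\sigma'_j\sigma''_k=O(\Delta)$$

for all sign vectors $\sigma,\sigma',\sigma''$. Choose $\sigma'$ and $\sigma''$ uniformly at random, and let $\sigma_i$ be the sign of $\sum_{j,k}\mu(i,j,k)\sigma'_j\sigma''_k$. The mean absolute value of this sum is at least the absolute value of each of its coefficients. Hence $\sum_i\max_{j,k}|\mu(i,j,k)|=O(\Delta)$. For each $i$, at most $Q$ entries of $\mu$ are positive, and the sum of all entries of $\mu$ is zero. So $\sum|\mu|=O(\Delta)$.

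Cells of one type with the same address have the same time index. At a given time and type, all $2^j$ copies of the $j$th pair share their address. The binary digits of $m_\tau(i,j,k)$ therefore tell which pairs occur at that address. For each pair $(u,v)$, the three sets of addresses thus differ in $O(\Delta)$ elements. These sets are

$$\{(i,\pi_u^1(i),\pi^2_{uv}(i))\}_i,\qquad\{(\pi^0_{u^{-1}}(j),j,\pi_v^2(j))\}_j,\qquad\{(\pi^0_{(uv)^{-1}}(k),\pi^1_{v^{-1}}(k),k)\}_k.$$

Write $\approx$ for equality outside $O(\Delta)$ points. Comparing the first two sets gives $\pi^2_{uv}\approx\pi_v^2\circ\pi_u^1$. Comparing the first with the other two shows that the ranges of $\pi_u^1$ and $\pi^2_{uv}$ miss only $O(\Delta)$ points. Each of these maps is therefore $\approx$ a permutation, and we may compose and cancel them.

The case $v=1$ gives $\pi_u^2\approx\pi_1^2\circ\pi_u^1$. Substituting this and cancelling $\pi_1^2$, we get

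$$\pi^1_{uv}\approx\pi_v^1\circ\pi_u^1\qquad\text{whenever }u,v,uv\in K.$$

In particular, $\pi_1^1\approx\mathrm{id}$ and $\pi^1_{u^{-1}}\circ\pi^1_u\approx\mathrm{id}$. Let each generator $z$ act by a permutation that is $\approx\pi_z^1$. By induction on word length, all but $O(\Delta)$ indices $i$ satisfy $\pi_w^1(i)=iw$ for every $w\in K$. Equations (13), (4) and (1) now give (9). ∎

## Appendix C: Proof of Proposition 3

### A. A Sequence of Tests

A *test* is a Boolean formula in finitely many statements of the form "the word $w$ fixes the point." Its *value* is the supremum, over permutation models, of the fraction of points that satisfy it.

*Fact 2* ([15, Theorems 7.3 and 7.4], [16, Theorem 1.1]): From a Turing machine one can compute a test whose value is $1$ if the machine halts, and less than $1$ otherwise.

In [15] a test draws one of finitely many formulas at random. Replacing them by their conjunction does not affect whether the value is $1$.

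Three generators $g_1,g_2,g_3$ suffice. Given a test on generators $z_0,\dots,z_{k-1}$, where we may assume $k\ge3$, substitute $z_j=g_2^jg_1g_2^{-j}$. Call a point *active* if $g_3$ fixes it. The new test accepts $x$ if both of the following hold:

- Some $xg_2^j$ with $0\le j<k$ is active.
- If $x$ is active, then all $xz_j$ are active and the old test accepts $x$.

An old model on $\Omega$ gives a new one on $\Omega\times\mathbb Z_k$. Let $g_2$ shift the fibers, let $g_1$ act as $z_j$ on fiber $j$, and let $g_3$ fix fiber $0$ and cycle the other fibers. The rejected fraction does not increase.

Conversely, suppose that a new model rejects a fraction $\epsilon$. The active points have density at least $(1-\epsilon)/k$. The first-return map of $z_j$ to the active set is a permutation of that set, and it differs from $z_j$ only at rejected points. These permutations form an old model that rejects a fraction $O(\epsilon)$, with a constant depending on the test. So the property of having value $1$ is preserved in both directions.

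Let $v_m$ be the value of the three-generator test for the $m$th machine. Write this test in disjunctive normal form, with each word spelled out as a nonempty string between delimiters, and let $l_m$ be its length.

Fix a Turing machine that starts at cell $0$ of a blank one-sided tape and runs forever as follows. It is in a state TEST exactly at times $t_m$, and in a state PAY exactly at times $t'_m$, where $0<t_1<t_1'<t_2<\cdots$. At time $t_m$, one track of the tape holds the $m$th formula and nothing else. The machine scans this formula before entering PAY, so $t'_m-t_m\ge l_m$. Let *row* $h$ be its configuration at time $h$ on cells $0,\dots,h$, with the state written at the head. Each entry of row $h+1$ is a fixed function of at most three neighboring entries of row $h$.

Put

$$v=\frac14\sum_m2^{-t'_m}v_m.\tag{18}$$

The $v_m$ can be approached from below uniformly in $m$, so $v$ is computable from the halting problem. Conversely, approximations to $v$ and lower bounds on the other terms of (18) give upper bounds converging to any chosen $v_m$. These eventually certify $v_m<1$ if the $m$th machine does not halt. Running that machine in parallel decides whether it halts.

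It remains to construct $\varphi$ with $\gamma(\varphi)=-v$. We use the standard local checking of a computation, and give successive tests geometrically decreasing shares of one model. An analogous division of the dimensions of a Hilbert space is used in [13].

### B. The Objective

We may allow the points to carry labels from a finite set. Encode each bit of a label by whether an extra generator fixes the point. Any labeled model is realized on two disjoint copies of itself, by letting that generator swap the two copies of a point when its bit is zero.

Use generators $g_1,g_2,g_3,s,d_1,d_2,p,o$. A label consists of a *bottom* flag, a row entry, a *side* in $\{1,2\}$, an automaton state and a *mark* bit. A point $x$ is a *top* if $xs$ is a bottom. A *tower* of height $h$ is a sequence $x_k=x_0s^k$, $0\le k\le h$, that runs from a bottom to the first top. Towers are disjoint, and every top belongs to one. A tower is *marked* if its top is. We impose the following rules on each tower.

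1. Each $g_j^{\pm1}$ maps it, in order, onto a tower.
2. If $h=0$, it carries row $0$, it is unmarked, and none of $x_0o,x_0o^2,x_0o^3$ is a tower of height $0$.
3. If $h>0$, then for $j=1,2$ the generator $d_j$ maps $x_0,\dots,x_{h-1}$, in order, onto a tower whose points have side $j$. These two towers are its *children*. Its entries follow from those of each child by the update rule of the machine.
4. If $k>0$ and the formula track holds a letter $g\in\{g_1^{\pm1},g_2^{\pm1},g_3^{\pm1}\}$ at $x_k$, then $x_kp=x_{k-1}psg$. Otherwise $x_kp=x_k$.
5. The automaton states form the run, from bottom to top, of a fixed finite automaton that reads the entries and the truth values of $x_kp=x_k$. The automaton records the state of the machine. It also evaluates the formula, taking a word to fix the point if $x_kp=x_k$ at its last letter.
6. If $h>0$ and the tower is marked, then either the recorded state is TEST and the formula is true, or the state is not TEST and both children are marked.

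Under Rules 1 and 4, $x_kp$ is the $k$th point of the tower reached by the part of the current word read so far. Rule 5 thus applies the test to the permutations induced on the towers.

Each rule is a conjunction of conditions on bounded neighborhoods of the points of the tower. For example, Rule 1 says that $x_kg$ is a bottom exactly when $x_k$ is, that it is a top exactly when $x_k$ is, and that $x_ksg=x_kgs$ unless $x_k$ is a top. Rule 3 is expressed likewise, with $x_{h-1}$ in place of the top.

Call a point a *defect* if it violates one of its conditions. Points that are fixed by $s$ and are not bottoms are exempt. Call a point *paid* if it is a marked top whose recorded state is PAY. Both properties depend only on which words of a fixed ball fix the point. Hence

$$\varphi=8\cdot\mathbf 1\{\text{defect}\}-\mathbf 1\{\text{paid}\}$$

is a local objective.

### C. Proof that $\gamma(\varphi)\le-v$

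Fix a maximum height, and a nearly optimal model for each test whose time $t'_m$ does not exceed it. For a sufficiently divisible integer $n_0$, take $2^{-h}n_0$ towers of each height $h$ up to the maximum. Close each into a cycle of $s$ and label it with row $h$. Since $\sum_{h\ge0}(h+1)2^{-h}=4$, we can add exempt points to reach $|\Omega|=4n_0$. Let $o$ consist of 4-cycles, each containing one tower of height $0$.

Let the $g_j$ permute the towers of height $t_m$ as disjoint copies of the chosen model, and mark the accepted towers. Let them act trivially elsewhere. From height $t_m$ to height $t'_m$, pair marked towers as the children of marked towers. Pair all remaining towers arbitrarily, with unmarked parents. Assign the sides accordingly, and extend the resulting injections $d_1,d_2$ to permutations. Rule 5 determines the automaton states. Rule 4 determines $p$, which is a permutation because it acts as one fixed word on each level of the towers of each height.

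There are no defects. The fraction of paid points is a partial sum of (18), with each $v_m$ replaced by the accepted fraction in the chosen model. It approaches $v$.

### D. Proof that $\gamma(\varphi)\ge-v$

Take any model, and let $\beta$ be its number of defects. Call a tower of height $h$ *bad* if it contains a defect or does not carry row $h$. Among the towers of height $h$, let $n_h$ count all of them, $b_h$ the bad ones, $\beta_h$ those with a defect and $k_h$ the marked ones.

The children of defect-free towers are all distinct, because $d_1$ and $d_2$ are injective and the sides differ. A defect-free bad tower has positive height, and both of its children carry wrong rows. So $b_h\le\beta_h+b_{h-1}/2$, with $b_{-1}=0$, and

$$\sum_hb_h\le2\beta.\tag{19}$$

By Rule 2, the sets $\{x,xo,xo^2,xo^3\}$ for the defect-free towers $x$ of height $0$ are disjoint and have four elements. Thus $n_0\le|\Omega|/4+b_0$. Rule 3 gives $n_h\le n_{h-1}/2+b_h$. Consequently

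$$\sum_h\max\big(0,\ n_h-2^{-h}|\Omega|/4\big)\le4\beta.\tag{20}$$

On the towers of height $t_m$, each $g_j$ defines a partial injection, by mapping one tower in order onto another. Extend it to a permutation. In the resulting permutation model, at most $v_mn_{t_m}$ towers pass the $m$th test. The automaton on a tower gives the true verdict unless that tower, or one of the at most $l_m$ towers reached from it by prefixes of the words, is bad. Each prefix acts bijectively, so

$$k_{t_m}\le v_mn_{t_m}+(l_m+1)b_{t_m}.$$

For $t_m<h\le t'_m$, Rule 6 gives $k_h\le k_{h-1}/2+b_h$. Since $2^{t_m-t'_m}(l_m+1)\le1$,

$$k_{t'_m}\le2^{t_m-t'_m}v_mn_{t_m}+\sum_{h=t_m}^{t'_m}b_h.$$

A paid point is the top of a bad tower or of a marked tower of some height $t'_m$. By (18), (19) and (20), the number of paid points is at most

$$v|\Omega|+4\beta+2\beta+2\beta=v|\Omega|+8\beta.$$

The average of $\varphi$ is therefore at least $-v$. ∎
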